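# Common Randomness from Perfectly Correlated Gaussian Sources with an Unknown Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals that observe perfectly correlated Gaussian sources with a known joint law can extract any amount of common randomness (CR) from one sample. We determine how much survives when the sources are related by an unknown filter. One terminal observes $n$ samples of white Gaussian noise, real ($d=1$) or complex ($d=2$). The other observes their noiseless image under a filter that starts at rest, has an unknown gain, and has $p\ge1$ unknown zeros in a known compact subset $\Theta$ of the open unit disc. We impose a mild regularity condition on $\Theta$, met by intervals in the real case and discs in the complex case. With $n$ uses of a discrete memoryless channel $W$ from the first terminal to the second, the CR capacity on the scale $n^2$ is
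$$\frac{C(W)}{p}+\frac d2\log\frac1{\operatorname{cap}\Theta},$$
where $\operatorname{cap}$ is logarithmic capacity. For one real zero in an interval and $C(W)>0$, a noiseless one-bit reply raises this value by exactly $1/2$. If $n$ uses of a backward channel $V$ are available and both channels have positive capacity, the correct scale is $n^3$ and the capacity is $\min\{C(W),C(V)\}/(2p^2)$.

## I. Introduction

In common randomness (CR) generation, two terminals use correlated observations and limited communication to produce the same random variable with high probability. The result can serve as a shared seed for randomized protocols, a standard application being identification via channels [3].

Ahlswede and Csiszár [2] determined the CR capacity of finite sources with one-way communication. Labidi, Ezzine, Deppe and Boche [1] treated Gaussian sources and found an effect with no finite-alphabet counterpart. Under perfect correlation, one sample yields arbitrarily many common bits without communication. They point out that their scheme uses the terminals' knowledge of the joint distribution.

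Later work covers Polish alphabets with finite mutual information [4] and measures the common part of singular Gaussian vectors by a dimension [5]. In both cases the law is known. An unknown law is studied in [6], which gives upper and lower bounds for finite compound sources. The upper bound there is the capacity in the worst state when the state is revealed. This is infinite if every state is perfectly correlated. To our knowledge, no finite upper bound was available for such a Gaussian family.

We ask how far the result of [1] extends when the linear relation between the sources is unknown. An unknown gain is harmless, because ratios of samples are still common. We show that one unknown echo in addition changes the answer. Consider
$$Y_i=a(X_i-\theta X_{i-1}),\qquad 0\le i<n,\quad X_{-1}=0,$$
with i.i.d. real Gaussian $X_i$ and unknown $a\ne0$ and $\theta\in[-\frac12,\frac12]$. For every $(a,\theta)$, the two blocks are jointly Gaussian and determine each other. For discrete memoryless channels of positive capacity, our results give the following optimal amounts of CR to first order.

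| Communication | Common bits |
|---|---|
| none | $n^2$ |
| $n$ forward uses of $W$ | $(C(W)+1)\,n^2$ |
| the same and one noiseless reply bit | $(C(W)+\frac32)\,n^2$ |
| $n$ forward uses of $W$ and $n$ backward uses of $V$ | $\frac12\min\{C(W),C(V)\}\,n^3$ |

Our main result is the one-way capacity for any number of zeros in an admissible set $\Theta$ (Definition 1). It depends on $\Theta$ only through its logarithmic capacity. Interaction is known to help for some finite sources [7], [8]. Here it changes the order of growth.

The protocols use the cepstrum, which turns filtering into addition [9], together with polynomials that are small at the unknown zeros. The converses show that small sets cannot be agreed upon, an approach taken with hypercontractivity in [10], [11]. We obtain the required inequality by Christ's method of refinements for the moment curve [12], which Tao and Wright extended to general curves [13]. The anisotropic test sets of those papers also underlie our two-way protocol. Their estimates concern a fixed dimension and have unspecified constants. Our dimension grows with $n$, and the logarithmic capacity arises from the exact growth rate of the constant.

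*Paper Outline:* Section II collects the tools. Section III states the model and the results. Sections IV and V contain the direct and converse proofs, and Section VI concludes.

## II. Preliminaries

### A. Notations

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $d\in\{1,2\}$ is its real dimension. Interiors, balls and densities refer to $\mathbb F$ unless stated otherwise. All sets and maps are Borel, and $\log$ has base 2. We put $m=n-1$. The letter $M$ denotes constants that may change from line to line but depend neither on $n$ nor on the actual filter.

### B. Logarithmic Capacity

For compact $\Theta\subset\mathbb C$, $\log\operatorname{cap}\Theta$ is the supremum of $\iint\log|t-t'|\,\omega(dt)\,\omega(dt')$ over probability measures $\omega$ on $\Theta$. We use the following classical facts [14, Sec. 3.3 and Ch. 5].

- **(P1)** Capacity is continuous along decreasing sequences of compact sets. The minimum of $\max_\Theta|P|^{1/j}$ over monic $P$ of degree $j$ tends to $\operatorname{cap}\Theta$.
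- **(P2)** (Frostman) If $\operatorname{cap}\Theta>0$, some probability measure $\omega$ on $\Theta$ satisfies $\int\log|t-t'|\,\omega(dt')\ge\log\operatorname{cap}\Theta$ for all $t\in\mathbb C$.
- **(P3)** (Pólya) If $P$ is monic of degree $j\ge1$, the set $\{t\in\mathbb R:|P(t)|\le r^j\}$ has length at most $4r$.

The capacity of a disc is its radius, and that of an interval is a quarter of its length.

**Definition 1.** A compact set $\Theta\subset\{t\in\mathbb F:|t|<1\}$ is *admissible* if it has nonempty interior and $\operatorname{cap}\Theta$ is the supremum of the capacities of the compact subsets of that interior.

By scaling, every convex compact subset with nonempty interior is admissible. Admissible sets satisfy $0<\operatorname{cap}\Theta<1$.

**Lemma 2.** *Let $\Theta$ be admissible.*

*(a) If $r>\operatorname{cap}\Theta$, there are monic $P_j\in\mathbb F[w]$ of every degree $j$ with $|P_j|\le Mr^j$ on a fixed complex neighborhood of $\Theta$.*

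*(b) If $0<r<\operatorname{cap}\Theta$, there is a probability measure $\omega$ on $\Theta$ with bounded density such that $\int\log|t-t'|\,\omega(dt')\ge\log r$ for all $t\in\mathbb C$.*

*Proof.* For (a), apply (P1) to a closed $\eta$-neighborhood of $\Theta$ whose capacity is below $r$. If $\mathbb F=\mathbb R$, this neighborhood is invariant under conjugation, so the coefficients may be replaced by their real parts. For (b), apply (P2) to a compact subset of the interior with capacity at least $r$. Then convolve the measure with the uniform distribution on a small ball. ∎

### C. Filtering and the Cepstrum

We identify $x\in\mathbb F^n$ with $\sum_{i=0}^m x_i\zeta^i$ and multiply modulo $\zeta^n$. Then $\mathcal G=\{x:x_0\ne0\}$ is an abelian group. Multiplication by $u$ is a triangular linear map with real Jacobian $|u_0|^{dn}$. Hence
$$\lambda(dx)=|x_0|^{-dn}\,dx$$
is a Haar measure. Since $\mathcal G$ is abelian, $\lambda$ is also invariant under inversion.

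Define $\xi_1,\dots,\xi_m$ on $\mathcal G$ by the formal series $\ln(x/x_0)=-\sum_j\xi_j(x)\zeta^j/j$. Then $\xi_j(xy)=\xi_j(x)+\xi_j(y)$, $\xi_j(1-\theta\zeta)=\theta^j$, and
$$\xi_j(x)=-j\,x_j/x_0+\text{a function of }(x_0,\dots,x_{j-1}).\tag{1}$$
For $P(w)=\sum_{i=0}^jc_iw^i$ with $j\le m$, write $\langle P,x\rangle=\sum_{i=1}^jc_i\xi_i(x)$.

## III. System Model, Definitions and Main Results

### A. System Model

Fix $p\ge1$ and an admissible set $\Theta$. Terminal $A$ observes $X=(X_0,\dots,X_m)\in\mathbb F^n$, whose $dn$ real coordinates are independent standard Gaussians. Terminal $B$ observes
$$Y=hX \bmod \zeta^n,\qquad h=a\prod_{l=1}^p(1-\theta_l\zeta).$$
Thus $Y$ is the output of a causal filter that starts at rest. The gain $a\in\mathbb F\setminus\{0\}$ and the zeros $\theta_1,\dots,\theta_p\in\Theta$ of the transfer function are fixed and unknown to both terminals.

Terminal $A$ has $n$ uses of a discrete memoryless channel $W$, whose outputs $Z$ are seen by $B$. Terminal $B$ has $\ell\ge0$ uses of a discrete memoryless channel $V$, whose outputs $S$ are seen by $A$. The channel alphabets are finite and the Shannon capacities are $C(W)$ and $C(V)$. As in [1], the terminals have no private randomness. A protocol consists of:

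1. an order of the $n+\ell$ channel uses;
2. functions giving each channel input in terms of the sender's source block and the outputs that the sender has received so far;
3. functions $K=\Phi(X,S)$ and $L=\Psi(Y,Z)$ with values in a finite set $\mathcal K$.

### B. Definitions and Main Results

We use the definition of [1], [2] with a general scale in place of $n$.

**Definition 3.** A number $H$ is *achievable on the scale* $\varphi_n$ if there is a constant $c$ with the following property. For all $\epsilon,\gamma>0$ and all large $n$, some protocol satisfies, for every filter $h$,
$$\Pr\{K\ne L\}\le\epsilon,\qquad|\mathcal K|\le2^{c\varphi_n},\qquad H(K)>(H-\gamma)\varphi_n.\tag{2}$$
The *CR capacity on the scale* $\varphi_n$ is the supremum of the achievable numbers.

**Theorem 4.** *In the model of Section III-A with one-way communication ($\ell=0$), the CR capacity on the scale $n^2$ is*
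$$\frac{C(W)}p+\frac d2\log\frac1{\operatorname{cap}\Theta}.$$

**Theorem 5.** *Let $\mathbb F=\mathbb R$, $p=1$ and $C(W)>0$, and let $\Theta\subset(-1,1)$ be a compact interval of length $|\Theta|>0$. If $B$ may send one noiseless symbol from an alphabet of fixed size $N$, the CR capacity on the scale $n^2$ is*
$$C(W)+\frac12\log\frac{4N}{|\Theta|}.$$

**Theorem 6.** *In the model of Section III-A, let $C(W),C(V)>0$, and let $\ell=\ell_n\to\infty$ with $\ell_n=O(n)$. Put $k_n=\min\{nC(W),\ell_nC(V)\}$. The CR capacity on the scale $n^2k_n$ is $1/(2p^2)$.*

**Remark 7.** If $h$ were known, $B$ could recover $X$. If $p$ were $0$, the terminals would share $X_1/X_0$. In both cases the argument of [1] gives infinite capacity on every scale. For $p\ge1$, our protocols produce nearly uniform bit strings. Truncating these shows that the capacity on the linear scale remains infinite, even without communication.

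## IV. Direct Proofs

By Section II-C, every polynomial $P$ of degree at most $m$ satisfies
$$\langle P,Y\rangle+pP(0)-\langle P,X\rangle=\sum_{l=1}^pP(\theta_l).\tag{3}$$
The terminals communicate only in order to make the right-hand side predictable.

### A. Extracting Common Bits

**Lemma 8.** *Let $e_j>0$, $p<j<n$, be deterministic. Suppose the terminals run a first phase that uses only the samples with indices $0,\dots,p$. In it, each terminal selects monic polynomials $P_j\in\mathbb F[w]$ of degree $j$, and $B$ selects numbers $t_j\in\mathbb F$. Assume that with probability $1-o(1)$, uniformly in $h$, they select the same polynomials and*
$$\Big|\sum_lP_j(\theta_l)-t_j\Big|\le e_j\qquad(p<j<n).$$
*Put $b_j=\max\{0,\lfloor-\log(n^4e_j)\rfloor\}$. Then they can produce strings $K,L$ of $d\sum_jb_j$ bits such that, uniformly in $h$, $\Pr\{K\ne L\}=o(1)$ and $K$ is within $O(1/n)$ of uniform in total variation.*

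*Proof.* The terminals compute, respectively,
$$U_j=n^2\langle P_j,X\rangle,\qquad U_j'=n^2\big(\langle P_j,Y\rangle+pP_j(0)-t_j\big).$$
Each keeps the first $b_j$ binary digits of the fractional part of each real coordinate.

Condition on the channel outputs and on $X_0,\dots,X_{j-1}$. Since $j>p$, the sample $X_j$ is independent of these. By (1), the real coordinates of $U_j$ are then independent Gaussians with standard deviation $\sigma=n^2j/|X_0|$.

The density of the fractional part of such a Gaussian is a Riemann sum of the Gaussian density with step one. It therefore differs from $1$ by at most the variation of that density, which is below $1/\sigma$. Summing over $j$ shows that the vector of all fractional parts is within $dn\,\mathbb E|X_0|/n^2=O(1/n)$ of uniform.

Suppose the first phase succeeds and $b_j\ge1$. Then (3) gives $|U_j-U'_j|\le n^{-2}2^{-b_j}$. A disagreement requires a coordinate of some $U_j$ to lie this close to a multiple of $2^{-b_j}$. Under the uniform law, this has total probability at most $2d/n$. ∎

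By the standard continuity bound for entropy, $H(K)\ge(1-O(1/n))\log|\mathcal K|-1$. It therefore suffices to count bits.

### B. Estimating the Filter

For an integer $b\ge0$, form the *sketch* of $x$ as follows. Reduce the $dp$ real coordinates of $\xi_1(x),\dots,\xi_p(x)$ modulo $4p$, and quantize each uniformly with $b$ bits. Recall that $\xi_j(Y)-\xi_j(X)=\sum_l\theta_l^j$. Given both sketches, choose by a fixed rule a vector $\hat\theta\in\Theta^p$ that is compatible with them.

In each real coordinate, the first $p$ power sums of $\theta$ and $\hat\theta$ agree modulo $4p$ up to $8p2^{-b}$. They also differ by less than $2p$, so they differ by at most $8p2^{-b}$. Put
$$Q(w)=\prod_l(w-\theta_l),\qquad\hat Q(w)=\prod_l(w-\hat\theta_l).$$
By Newton's identities, the coefficients are fixed polynomials in these bounded power sums. Hence
$$\text{all coefficients of }Q-\hat Q\text{ have modulus at most }M2^{-b}.\tag{4}$$

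### C. Direct Proof of Theorem 4

Fix $r\in(\operatorname{cap}\Theta,1)$ and $0<R<C(W)$, or $R=0$ if $C(W)=0$. Let $b=\lfloor nR/(dp)\rfloor$. Terminal $A$ sends its sketch using a channel code with vanishing maximal error probability. Both terminals use the polynomials of Lemma 2(a), and $B$ takes $t_j=\sum_lP_j(\hat\theta_l)$.

Choose a cycle $\Gamma$ in the neighborhood from Lemma 2(a) that avoids $\Theta$ and winds once around each of its points. By the residue theorem,
$$\sum_lP_j(\theta_l)-t_j=\frac1{2\pi i}\oint_\Gamma P_j\Big(\frac{Q'}Q-\frac{\hat Q'}{\hat Q}\Big)\,dw.$$
On $\Gamma$ we have $|Q|,|\hat Q|\ge\operatorname{dist}(\Gamma,\Theta)^p$. By (4), Lemma 8 applies with $e_j=Mr^j2^{-b}$. The number of bits is
$$d\sum_jb_j=n^2\Big(\frac Rp+\frac d2\log\frac1r\Big)+O(n\log n).$$
Let $R\to C(W)$ and $r\to\operatorname{cap}\Theta$. ∎

### D. Direct Proof of Theorem 5

Split $\Theta$ into $N$ equal intervals. Terminal $A$ sends its sketch as above, and $B$ replies with the index of an interval containing $\hat\theta$. Enlarge this interval by a small fixed $\eta$ at each end. Since $b\to\infty$, for large $n$ the enlarged interval contains both $\theta$ and $\hat\theta$ whenever the sketch is decoded correctly. Its capacity is $|\Theta|/(4N)+\eta/2$. Use its polynomials and cycle in the preceding proof, and let $\eta\to0$. ∎

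### E. Direct Proof of Theorem 6

Fix $\eta\in(0,1)$ and let $b=\lfloor(1-\eta)k_n/(dp)\rfloor$. The terminals exchange sketches with vanishing error probability, and both compute $\hat Q$. They take
$$P_j(w)=w^{\,j-p\lfloor j/p\rfloor}\,\hat Q(w)^{\lfloor j/p\rfloor},\qquad t_j=0.$$
Since $Q(\theta_l)=0$, (4) gives $|\hat Q(\theta_l)|\le M2^{-b}$. Lemma 8 applies with $e_j=p(M2^{-b})^{\lfloor j/p\rfloor}$. As $b\to\infty$, the number of bits is
$$(1+o(1))\frac{db\,n^2}{2p}=(1-\eta+o(1))\frac{n^2k_n}{2p^2}.$$
Let $\eta\to0$. ∎

## V. Converse Proofs

The converse in [1] uses Fano's inequality. Its error term would here be $\epsilon c\varphi_n$, which exceeds the total communication. We argue with sets instead.

Draw $h$ independently of $X$ from a prior $\mu$ that does not depend on $n$. Under $\mu$, the parameters $a,\theta_1,\dots,\theta_p$ are independent, $a$ is uniform on $\{1\le|a|\le2\}$, and each $\theta_l$ has a bounded density on $\Theta$, to be chosen later. Conditions (2) remain true for this mixture, by averaging and by concavity of entropy. All probabilities below refer to the mixture.

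### A. An Inequality for Small Sets

**Lemma 9.** *There is a measure $\nu$ on $\mathcal G$ with $1\le\nu(\mathcal G)\le Mn^{d(p+1)}$ such that the law of $hX$ is at most $\nu$ for every filter with $1\le|a|\le2$.*

*Proof.* Take a $1/n$-net of the parameter set with at most $Mn^{d(p+1)}$ points, and let $g$ be a net point nearest to $h$. Multiplication by $1/g$ has Euclidean operator norm at most $(1-\max_\Theta|t|)^{-p}$. Multiplication by $h/g=1+(h-g)/g$ therefore has norm at most $1+M/n$, and $\|y/g\|\le(1+M/n)\|y/h\|$.

The density of $hX$ is $(2\pi)^{-dn/2}|a|^{-dn}e^{-\|y/h\|^2/2}$. It is thus at most $[(1+1/n)(1+M/n)]^{dn}=O(1)$ times the density of $(1+M/n)gX$. Sum these majorants over the net. ∎

Let $J=\lceil m/p\rceil$. Given filters $h_1,\dots,h_j$, list their $pj$ zeros. Let $\Delta_j$ be the product of $|\theta-\theta'|$ over the unordered pairs in this list that involve at least one zero of $h_j$. Let $m_j$ be the number of these pairs, so that
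$$\sum_{j=1}^Jm_j=\binom{pJ}2=\frac{n^2}2+O(n).$$

**Lemma 10.** *Let $0<\tau<\alpha\le1$, $0<\beta\le1$ and $D_1,\dots,D_J>0$. Assume that for each $j\le J$ and all $h_1,\dots,h_{j-1}$ in the support of $\mu$,*
$$\mu\{h_j:\Delta_j<D_j\}\le\alpha-\tau.\tag{5}$$
*For a suitable $M$ depending only on $\mu$, put*
$$v=\frac{(\tau\beta)^J}{M^n\,m!}\prod_{j=1}^JD_j^{\,d}.\tag{6}$$
*Then all $\mathcal E,\mathcal F\subset\mathcal G$ with $\lambda(\mathcal E)<v$ satisfy*
$$\Pr\{X\in\mathcal E,Y\in\mathcal F\}\le\alpha\Pr\{X\in\mathcal E\}+\beta\nu(\mathcal F).\tag{7}$$
*They also satisfy (7) with $\alpha$ and $\beta$ exchanged.*

*Proof.* Suppose that (7) fails. We show that $\lambda(\mathcal E)\ge v$.

**Refinement.** By Lemma 9, for any two sets,
$$\Pr\{X\in\mathcal E,Y\in\mathcal F\}=\int_{\mathcal E}\mu\{h:hx\in\mathcal F\}\,P_X(dx)\le\int_{\mathcal F}\mu\{g:y/g\in\mathcal E\}\,\nu(dy).$$
Delete from $\mathcal E$ the points at which the first integrand is below $\alpha$. Then delete from $\mathcal F$ the points at which the second integrand, computed with the new $\mathcal E$, is below $\beta$. Repeat these two steps indefinitely.

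The total loss of probability is at most the right-hand side of (7). The limit sets $\mathcal E^*,\mathcal F^*$ are therefore nonempty. By continuity of $\mu$ from above,
$$\mu\{h:hx\in\mathcal F^*\}\ge\alpha\quad(x\in\mathcal E^*),\qquad\mu\{g:y/g\in\mathcal E^*\}\ge\beta\quad(y\in\mathcal F^*).$$

**Walks.** Fix $x\in\mathcal E^*$. Let $\Omega$ consist of the sequences $(h_1,g_1,\dots,h_J,g_J)$ such that $\Delta_j\ge D_j$ for all $j$ and the points
$$xh_1,\quad xh_1/g_1,\quad xh_1h_2/g_1,\quad\dots$$
lie alternately in $\mathcal F^*$ and $\mathcal E^*$. By (5), the allowed choices of each $h_j$ have measure at least $\tau$. Those of each $g_j$ have measure at least $\beta$. Hence $\mu^{\otimes2J}(\Omega)\ge(\tau\beta)^J$.

Keep as free variables the gain $a$ of $h_1$ and the first $m$ zeros $\theta_1,\dots,\theta_m$ in the list for $h_1,\dots,h_J$. By Fubini's theorem, all other parameters can be fixed so that the section of $\Omega$ has probability at least $(\tau\beta)^J$. The densities are bounded, so this section has Lebesgue measure at least $M^{-n}(\tau\beta)^J$ in $\mathbb F^n$.

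**Volume.** On the section, the endpoint of the walk lies in $\mathcal E$ and equals $uf(a,\theta)$, where $u\in\mathcal G$ is fixed and
$$f(a,\theta)=a\prod_{i=1}^m(1-\theta_i\zeta).$$
No truncation occurs in this product, so $f$ is at most $m!$-to-one. The Jacobian of the elementary symmetric polynomials is, up to sign, the Vandermonde determinant. The real Jacobian of $f$, multiplied by the Haar density $|a|^{-dn}$, is therefore
$$|a|^{-d}\prod_{i<i'\le m}|\theta_i-\theta_{i'}|^d\ \ge\ M^{-n}\prod_jD_j^{\,d}.$$
The inequality holds because $|a|\le2$ and the product omits only $O(n)$ of the distances in $\prod_j\Delta_j$, each less than 2. The area formula and the invariance of $\lambda$ give $\lambda(\mathcal E)\ge v$.

For the exchanged inequality, exchange the two deletion thresholds and impose $\Delta_j\ge D_j$ on $g_1,\dots,g_J$. Take the free variables from these filters. The endpoint is then $u/f(a,\theta)$, and the same bound follows because $\lambda$ is invariant under inversion. ∎

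### B. From Sets to Protocols

Let $\mathcal B=\{x:|x_0|\ge1/n,\ \max_i|x_i|\le n\}$. Then $\Pr\{X\in\mathcal B\}\to1$ and $\lambda(\mathcal B)\le2^{O(n\log n)}$. The *cell* of a pair $(s,\kappa)$ is
$$\mathcal E_{s,\kappa}=\{x\in\mathcal B:\Phi(x,s)=\kappa\}.$$
Cells with the same $s$ are disjoint, and $s$ takes $2^{O(n)}$ values. Thus
$$\#\{(s,\kappa):\lambda(\mathcal E_{s,\kappa})\ge v\}\le2^{O(n\log n)}/v.\tag{8}$$
For $v\le1$, condition on whether both $X\in\mathcal B$ and $\lambda(\mathcal E_{S,K})\ge v$ hold. This yields
$$H(K)\le\log\frac1v+O(n\log n)+c\varphi_n\big(\Pr\{X\in\mathcal B,\ \lambda(\mathcal E_{S,K})<v\}+o(1)\big).\tag{9}$$

Given $(X,Y)=(x,y)$, the outputs $(z,s)$ have probability $w_A(z|x,s)\,w_B(s|y,z)$. Here $w_A$ is the product of the transition probabilities of $W$, and $w_B$ is that of $V$. For fixed conditioning arguments, each factor is a probability distribution.

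Let $q_A,q_B$ be the product distributions formed from the capacity-achieving output distributions of $W,V$. Put
$$k_A=nC(W)+n^{2/3},\qquad k_B=\ell C(V)+\ell^{2/3}.$$
For Theorem 5, take instead $k_B=\log N$ and $q_B$ uniform. Then, uniformly over protocols,
$$\Pr\{w_A\le2^{k_A}q_A(Z)\text{ and }w_B\le2^{k_B}q_B(S)\}=1-o(1).\tag{10}$$
Indeed, $\log(w_A/q_A)$ is a sum of $n$ bounded terms. Given the past, the mean of each term is the divergence of a row of $W$ from the optimal output distribution, which is at most $C(W)$ [15]. Chebyshev's inequality for martingales gives the first bound. The second follows in the same way if $\ell\to\infty$, and it holds surely in Theorems 4 and 5.

For a set $\mathcal C$ of pairs, define
$$\operatorname{wt}(\mathcal C)=\sum_{(s,\kappa)\in\mathcal C}q_B(s)\Pr\{X\in\mathcal E_{s,\kappa}\}.$$
The set of all pairs has weight at most 1.

**Lemma 11.** *Suppose (7) holds for all $\mathcal F$ and all subsets $\mathcal E$ of each cell indexed by $\mathcal C$. Then*
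$$\Pr\{K=L,\ X\in\mathcal B,\ (S,K)\in\mathcal C\}\le\alpha2^{k_B}\operatorname{wt}(\mathcal C)+\beta2^{k_A}\nu(\mathcal G)+o(1).$$

*Proof.* Fix $(s,\kappa)\in\mathcal C$ and $z$ with $q_A(z)q_B(s)>0$. Let
$$f_A(x)=\mathbf 1\{x\in\mathcal E_{s,\kappa}\}\frac{w_A(z|x,s)}{2^{k_A}q_A(z)},\qquad f_B(y)=\mathbf 1\{\Psi(y,z)=\kappa\}\frac{w_B(s|y,z)}{2^{k_B}q_B(s)},$$
with values above 1 replaced by 0. Apply (7) to $\{f_A>t\}$ and $\{f_B>t'\}$, and integrate over $t,t'\in(0,1)$. This gives
$$\mathbb E[f_A(X)f_B(Y)]\le\alpha\,\mathbb Ef_A(X)+\beta\int f_B\,d\nu.$$
Multiply by $2^{k_A+k_B}q_A(z)q_B(s)$ and sum over $z$ and $(s,\kappa)\in\mathcal C$. The left side becomes the probability of the event in the lemma intersected with the event in (10). On the right, use $\sum_zw_A=1$ in the first term and $\sum_{s,\kappa}\mathbf 1\{\Psi(y,z)=\kappa\}w_B\le1$ in the second. ∎

### C. Converse Proof of Theorem 4

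Fix $0<r<r'<\operatorname{cap}\Theta$. Give each zero the distribution from Lemma 2(b) for $r'$. All distances between zeros are below 2. Hence, for fixed $h_1,\dots,h_{j-1}$, the variable $m_j-\log\Delta_j$ is nonnegative, and its mean is at most $m_j(1-\log r')$. Markov's inequality gives
$$\mu\{h_j:\Delta_j<r^{m_j}\}\le\frac{1-\log r'}{1-\log r}=:1-2\tau.$$
(If $m_j=0$, the event is empty.) Here $\tau\in(0,\frac12)$ depends only on $r$ and $r'$.

Thus (5) holds with $\alpha=1-\tau$ and $D_j=r^{m_j}$. Choose $\beta=2^{-k_A}/(n\nu(\mathcal G))$. By (6),
$$\log\frac1v=n^2\Big(\frac{C(W)}p+\frac d2\log\frac1r\Big)+o(n^2).$$
Let $\mathcal C$ index the cells of Haar measure below $v$. Since $\ell=0$, we have $k_B=0$, and $\operatorname{wt}(\mathcal C)$ is exactly the probability in (9). Lemmas 10 and 11 yield
$$\operatorname{wt}(\mathcal C)-\epsilon\le(1-\tau)\operatorname{wt}(\mathcal C)+o(1),$$
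so $\operatorname{wt}(\mathcal C)\le\epsilon/\tau+o(1)$. By (9), every achievable $H$ satisfies
$$H-\gamma\le\frac{C(W)}p+\frac d2\log\frac1r+\frac{c\epsilon}\tau.$$
Let $\epsilon,\gamma\to0$, and then let $r\to\operatorname{cap}\Theta$. ∎

### D. Converse Proof of Theorem 5

Let the zero be uniform on $\Theta$. Now $\Delta_j$ is the modulus of a monic polynomial of degree $j-1$ in the zero of $h_j$. By (P3), condition (5) holds for all $0<\tau<\alpha\le1$ with
$$D_j=\big((\alpha-\tau)|\Theta|/4\big)^{j-1}.$$
Fix $\eta>0$ and an integer $I\ge2$. Put $H_0=C(W)+\frac12\log(4/|\Theta|)$ and $\alpha_i=2^{-2i\eta}$. For $1\le i\le I$, apply Lemma 10 with $\alpha=\alpha_i$, $\tau=\alpha_i-\alpha_{i+1}$ and the same $\beta$ as above. The resulting thresholds satisfy
$$\log(1/v_i)=n^2\big(H_0+(i+1)\eta\big)+o(n^2).$$
In particular, they decrease in $i$ for large $n$. Set $v_0=\infty$ and $v_{I+1}=0$. For $0\le i\le I$, let $\mathcal C_i$ index the cells with Haar measure in $[v_{i+1},v_i)$.

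Lemma 11 applies to $\mathcal C_i$ with $\alpha=\alpha_i$. For $i=0$ this is because (7) is trivial when $\alpha=1$. Writing $\pi_i=\Pr\{K=L,X\in\mathcal B,(S,K)\in\mathcal C_i\}$, we obtain
$$\sum_{i=0}^I\pi_i2^{2i\eta}\le N\sum_i\operatorname{wt}(\mathcal C_i)+o(1)\le N+o(1).$$
Hence $\pi_I\le N2^{-2I\eta}+o(1)$. The missing mass $1-\sum_i\pi_i$ is at most $\epsilon+o(1)$. Assigning it to $i=0$ and applying Jensen's inequality gives
$$\eta\sum_ii\pi_i\le\tfrac12\log(N+\epsilon)+o(1).$$
By (8), $\log|\mathcal C_i|\le n^2(H_0+(i+2)\eta)+o(n^2)$ for $i<I$. Condition on which of the $I+1$ events defining the $\pi_i$ occurs, if any. Then
$$\frac{H(K)}{n^2}\le H_0+2\eta+\frac12\log(N+\epsilon)+c\big(\epsilon+N2^{-2I\eta}\big)+o(1).$$
Let $n\to\infty$, then $\epsilon,\gamma\to0$, then $I\to\infty$, and finally $\eta\to0$. ∎

### E. Converse Proof of Theorem 6

Choose $p$ closed balls in $\Theta$ whose mutual distances are at least some $\varrho\in(0,1]$. Let the $l$-th zero be uniform on the $l$-th ball, and write $\theta_{i,l}$ for the $l$-th zero of $h_i$. Then
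$$\Delta_j\ge\varrho^{m_j}\prod_{i<j}R_i,\qquad R_i=\prod_{l=1}^p|\theta_{j,l}-\theta_{i,l}|.$$
Fix $t\in(0,1)$. The function $|\theta|^{-dt}$ is locally integrable on $\mathbb F$, so $\mathbb ER_i^{-dt}\le M$ uniformly in $h_i$, where the mean is over $h_j$. For $j\ge2$, the inequality of arithmetic and geometric means gives $\mathbb E\prod_{i<j}R_i^{-dt/(j-1)}\le M$. By Markov's inequality, (5) holds for every $\alpha\in(0,1]$ with
$$\tau=\alpha/2,\qquad D_j=\varrho^{m_j}\Big(\frac\alpha{2M}\Big)^{(j-1)/(dt)}.$$
The case $j=1$ is immediate.

Put $\delta_B=2^{-k_B}/k_n$ and $\delta_A=2^{-k_A}/(k_n\nu(\mathcal G))$. If $k_B\le k_A$, use (7) with $(\alpha,\beta)=(\delta_B,\delta_A)$. Otherwise use the exchanged inequality with $(\alpha,\beta)=(\delta_A,\delta_B)$. In the latter case $k_n$ is of order $n$, so $\log\nu(\mathcal G)=o(k_n)$.

In both cases $\log(1/\alpha)=(1+o(1))k_n$ and $\log(1/\beta)=O(n)$. Therefore
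$$\log\frac1v=\frac{J^2}{2t}\log\frac1\alpha+O(n^2)=(1+o(1))\frac{n^2k_n}{2p^2t}.$$
Also in both cases, $\delta_B$ multiplies $\Pr\{X\in\mathcal E\}$ and $\delta_A$ multiplies $\nu(\mathcal F)$. Lemma 11 bounds the probability in (9) by $\epsilon+2/k_n+o(1)$. Hence every achievable $H$ satisfies
$$H-\gamma\le\frac1{2p^2t}+c\epsilon.$$
Let $\epsilon,\gamma\to0$ and $t\to1$. ∎

## VI. Conclusion

The unlimited CR of perfectly correlated Gaussian sources survives an unknown gain, but not an unknown gain together with one unknown zero in an admissible set. With one-way communication the amount is then quadratic in the block length. Its coefficient is the sum of a Shannon capacity term and a logarithmic capacity term. With positive rates in both directions the amount is cubic, and a single exchange of messages is optimal to first order.

These results assume noiseless observations, a filter that starts at rest, and zeros strictly inside the unit circle. We have not determined the capacities when the filter also has an unknown initial state.

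## References

[1] W. Labidi, R. Ezzine, C. Deppe, and H. Boche, "Common randomness generation from Gaussian sources," in *Proc. IEEE ISIT*, 2022, pp. 1548–1553; arXiv:2201.11078.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. II. CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, pp. 225–240, 1998.

[3] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 15–29, 1989.

[4] W. Labidi, R. Ezzine, M. Wiese, C. Deppe, and H. Boche, "Common randomness generation from sources with infinite Polish alphabet," arXiv:2405.01948, 2024.

[5] O. Hanna, X. Li, S. Diggavi, and C. Fragouli, "Common information dimension," arXiv:2305.06469, 2023.

[6] R. Ezzine, M. Wiese, C. Deppe, and H. Boche, "Common randomness generation from finite compound sources," arXiv:2401.14323, 2024.

[7] H. Tyagi, "Common information and secret key capacity," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

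[8] N. Golowich and M. Sudan, "Round complexity of common randomness generation: The amortized setting," arXiv:1909.00323, 2019.

[9] A. V. Oppenheim, R. W. Schafer, and T. G. Stockham, "Nonlinear filtering of multiplied and convolved signals," *Proc. IEEE*, vol. 56, no. 8, 1968.

[10] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[11] V. Guruswami and J. Radhakrishnan, "Tight bounds for communication-assisted agreement distillation," in *Proc. Computational Complexity Conference*, 2016.

[12] M. Christ, "Convolution, curvature, and combinatorics: A case study," *Int. Math. Res. Notices*, no. 19, pp. 1033–1048, 1998.

[13] T. Tao and J. Wright, "$L^p$ improving bounds for averages along curves," *J. Amer. Math. Soc.*, vol. 16, pp. 605–638, 2003.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

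[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
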